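# Work Complexity and the Cost of Fixed Design Geometry in Stochastic Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for stochastic derivative-free optimization often build their models on a coordinate stencil, which varies one variable at a time. We determine what this choice costs in simulation runs. Consider nonconvex objectives with Lipschitz gradient and Hessian in high dimension $d$, and methods that vary at most $s$ variables at a time and keep the canonical $\mathcal O(\epsilon^{-2})$ iteration complexity. Their optimal work for reaching an $\epsilon$-stationary point is $\Theta((d^2+d^{5/2}/s)\,\epsilon^{-9/2})$. The lower bound allows randomization, adaptive sampling, direct search and arbitrary reuse of past data. Thus the coordinate stencil loses a factor $\sqrt d$, and varying on the order of $\sqrt d$ variables at a time is necessary and sufficient to recover it. With a Lipschitz $p$-th derivative, the threshold is $d^{1/p}$. We also prove that every fixed list of polynomially many directions loses a power of $d$.

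## 1 Introduction

This paper concerns the simulation optimization problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x,\xi)],$$

where $f$ is smooth and possibly nonconvex. An oracle call at $x$ returns one independent replication of $F(x,\xi)$ and no derivatives. A stochastic derivative-free optimization (SDFO) method seeks a point with $\|\nabla f(x)\|\le\epsilon$. Its *work* is its number of calls.

Ha and Shashaani (2023) equip the trust-region method ASTRO-DF (Shashaani et al., 2018) with a fixed design, consisting of the incumbent $X_k$ and the points $X_k\pm\Delta_ke^i$. These points support both a diagonal Hessian model and a direct search. The design is optimally poised (Ragonneau and Zhang, 2023), and Ha and Shashaani report an iteration complexity of $\mathcal O(\epsilon^{-2})$. They leave three matters open: the work and its dependence on $d$, the value of reusing history, and the value of letting the geometry vary.

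The last is a form of an old question: is it wasteful to vary one factor at a time? Error bounds for gradient estimators cannot settle it, because an optimizer need not estimate any gradient well. It can move its stencil at random, pool many iterations, or step directly to a design point.

**List of Contributions.** We answer the three questions in high dimension. If the $p$-th derivative of $f$ is Lipschitz, the optimal work of methods that vary at most $s$ variables at a time is

$$\Theta\Big(\Big(d^2+\frac{d^{2+1/p}}{s}\Big)\epsilon^{-3(p+1)/p}\Big).$$

This holds for all $p\ge1$ and $1\le s\le d$, with no logarithmic gap (Theorem 4.9). The table gives the two standard cases and the result for arbitrary fixed directions (Theorem 4.11).

| Design geometry | Lipschitz gradient | Lipschitz gradient and Hessian |
|---|---|---|
| Coordinate stencil | $\Theta(d^3\epsilon^{-6})$ | $\Theta(d^{5/2}\epsilon^{-9/2})$ |
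| $s$ variables at a time | $\Theta(d^3s^{-1}\epsilon^{-6})$ | $\Theta((d^2+d^{5/2}/s)\epsilon^{-9/2})$ |
| Any $m$ fixed directions | $\Omega(d^{9/4}\epsilon^{-6}/\log(md))$ | $\Omega(d^{13/6}\epsilon^{-9/2}/\log(md))$ |
| Unrestricted | $\Theta(d^2\epsilon^{-6})$ | $\Theta(d^2\epsilon^{-9/2})$ |

A geometry restricts nothing if each call may open a new iteration. The geometric lower bounds therefore cap the number of iterations, at order $d\,\epsilon^{-(p+1)/p}/\log d$. For the coordinate stencil and other sufficiently sparse designs, Theorem 4.10 removes the cap when the method uses only differences of observations within an iteration.

Section 2 reviews related work and defines the model. Section 3 presents a method attaining the bounds. Section 4 contains the analysis, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Literature Review

**Adaptive sampling trust regions.** Ha et al. (2024) obtain almost sure work $\tilde{\mathcal O}(\epsilon^{-6})$ for ASTRO-DF with independent replications. Under common random numbers and regular sample paths, Shashaani et al. (2026) obtain $\tilde{\mathcal O}(d^2\epsilon^{-4})$. That oracle is stronger than ours.

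**Perturbation designs.** Spall (1992) compared simultaneous perturbation with the coordinate differences of Kiefer and Wolfowitz (1952). Berahas et al. (2022) compare many gradient estimators. With dense random perturbations, Akhavan et al. (2024) reach stationarity in $\mathcal O(d^2\epsilon^{-4-2/p})$ calls. Loginov et al. (2026) bound the error of a uniformly rotated stencil. Theorem 4.2 is a sparse counterpart of their second moment calculation.

**Lower bounds.** Polyak and Tsybakov (1990) and Shamir (2013) treat strongly convex problems. For nonconvex problems we build on the hidden chain of Carmon et al. (2020) and the smooth gate of Arjevani et al. (2023). Zhang et al. (2026) and Xia and Yuan (2026) study joint lower bounds in $d$ and $\epsilon$ for oracles that evaluate sample functions. Like Zhang et al., we make a method pay a dimension-dependent cost repeatedly. Peng et al. (2026) study the cost of determinism with exact values. We know of no earlier lower bound for randomized nonconvex SDFO that depends on the design geometry.

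### 2.2 Notation

Vector norms are Euclidean unless marked. The norm of a derivative $\nabla^jf$ is its operator norm, which equals the largest absolute $j$-th derivative along a unit direction. Scalar functions act on vectors coordinatewise. The symbols $c$ and $C$ denote small and large positive constants that depend only on $p$.

### 2.3 Definitions

**Definition 2.1** (geometry and methods). A *geometry* is a set $\mathcal G\subset\mathbb R^d$ closed under scalar multiplication. In each iteration, a method with geometry $\mathcal G$ picks an arbitrary *center* $C_k$. It then makes any number of calls, one at a time, at points of $C_k+\mathcal G$. At the end it returns an arbitrary point. Each choice may depend measurably on all earlier responses and on a random seed. We write $\mathcal G_s$ for the set of vectors with at most $s$ nonzero entries.

The method of Ha and Shashaani has geometry $\mathcal G_1$ if each model candidate is counted as a further center.

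**Definition 2.2** (work complexity). $W_\epsilon(\mathcal G,K)$ is the least $W$ for which some method with geometry $\mathcal G$, at most $K$ centers and at most $W$ calls *succeeds*. This means that it returns an $\epsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2 below. Geometry and budgets must be respected for every sequence of responses.

**Definition 2.3** (shift invariance). A method is *shift invariant* if its choices do not change when, for each iteration, a constant is added to all responses of that iteration.

**Definition 2.4** (random sparse stencil). Let $s$ be a power of two that divides $d$, with $s\le d/2$. Form the block diagonal matrix whose blocks are $s\times s$ Hadamard matrices divided by $\sqrt s$. Permute its rows uniformly, and multiply them by independent uniform signs. The columns $q^1,\dots,q^d$ are orthonormal. Each is uniform among the vectors with $s$ entries $\pm s^{-1/2}$ and all other entries zero. Writing $\bar F$ for a sample average, set

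$$G=\sum_{i=1}^d\frac{\bar F(x+\Delta q^i)-\bar F(x-\Delta q^i)}{2\Delta}\,q^i. \tag{1}$$

The conditions on $s$ cost only constants. Round $s$ down to a power of two, and add dummy variables up to the first multiple of $s$ exceeding $d$.

## 3 A Trust-Region Method with Random Sparse Stencils

Algorithm 1 covers $p\in\{1,2\}$, and Appendix B extends it to $p\ge3$. It uses the constants $L_1,L_p,D,\sigma$ of Section 4. Put $\Delta_\epsilon=(\epsilon/L_p)^{1/p}$, $\epsilon_0=\epsilon/20$, and

$$\eta=\frac{\epsilon_0}{L_1},\quad \alpha=\frac{\eta}{\Delta_{\epsilon_0}},\quad \Delta=\Delta_{\epsilon_0}\Big(4+\frac{2d}{s^p}\Big)^{-\frac1{2p}},\quad \nu=\frac{d\sigma^2}{2\epsilon_0^2\Delta^2},\quad K=\Big\lceil\frac{L_1D}{\epsilon_0^2}\Big\rceil. \tag{2}$$

**Algorithm 1.** Set $X_{-1}=X_0=0$. For $k=0,\dots,K-1$:

1. *Model Construction:* Set $C_k=X_k+\frac{1-\alpha}{\alpha}(X_k-X_{k-1})$ and draw a new stencil. Compute $G_k$ from (1) at $C_k$ with $N_k$ replications per point, where $N_0=\lceil\nu\rceil$ and $N_k=\lceil\alpha\nu\rceil$ for $k\ge1$.
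2. *Reuse:* Set $\bar G_0=G_0$, and $\bar G_k=(1-\alpha)\bar G_{k-1}+\alpha G_k$ for $k\ge1$.
3. *Update:* Set $X_{k+1}=X_k-\eta\bar G_k/\|\bar G_k\|$, with no move if $\bar G_k=0$.

Return one of $X_0,\dots,X_{K-1}$, chosen uniformly.

**Model construction.** The vector (1) is the gradient of the diagonal Hessian interpolation model in the basis $q^1,\dots,q^d$. For $s=1$ the design is the coordinate stencil. For larger $s$ it consists of two-level orthogonal designs (Plackett and Burman, 1946) on random groups of variables.

**Updating the incumbent.** The step minimizes a linear model over a ball of radius $\eta$. Old gradients are reused through implicit gradient transport (Arnold et al., 2019), in the normalized form of Cutkosky and Mehta (2020).

**Simulation budget.** For $p=2$, reuse cuts the sample size by a factor $\alpha\asymp\sqrt\epsilon$. Increasing $s$ permits a wider stencil, which cuts it further.

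## 4 Convergence and Complexity Analysis

**Assumption 1** (function). $\nabla f$ is $L_1$-Lipschitz, $\nabla^pf$ is $L_p$-Lipschitz, and $f(0)-\inf f\le D$.

**Assumption 2** (stochastic noise). Each call uses a new independent $\xi$, and $\operatorname{Var}F(x,\xi)\le\sigma^2$ for all $x$.

The lower bounds use only additive Gaussian noise. Define

$$J=\frac{D}{\epsilon\Delta_\epsilon},\qquad N=\frac{\sigma^2}{(\epsilon\Delta_\epsilon)^2},\qquad\text{so that}\qquad JN=\sigma^2DL_p^{3/p}\epsilon^{-3(p+1)/p}.$$

**Assumption 3** (accuracy). $J\ge C$ and $N\ge1$. If $p\ge2$, then also $L_1\Delta_\epsilon\ge C\epsilon$.

**Assumption 4** (dimension). $d\ge CJ^2\log^p(dN)$.

Assumption 3 holds for all small $\epsilon$ when $\sigma>0$. Assumption 4 is used only for lower bounds and is of the kind used by Carmon et al. (2020).

### 4.1 Useful Existing Results

**Lemma 4.1** (see Boucheron et al., 2013; Horn and Johnson, 2013; Wainwright, 2019).

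(a) For $\varphi$ on the uniform cube $\{\pm1\}^s$, $\operatorname{Var}\varphi\le\sum_i\mathbb E(d_i\varphi)^2$. Here $d_i\varphi$ is half the change in $\varphi$ when sign $i$ is flipped.

(b) For independent centered $Y_i$ with $|Y_i|\le b_i$, $\mathbb P\{\sum Y_i>t\}\le\exp(-t^2/(2\sum b_i^2))$.

(c) For $0<\delta<1$, $\mathbb P\{|\chi_n^2-n|>\delta n\}\le2e^{-\delta^2n/8}$.

(d) The determinant of a positive definite matrix is at most the product of the determinants of its compressions to a subspace and to the orthogonal complement.

(e) Let two random elements have joint law $\mathbb P$, product of marginals $\mathbb P'$, and mutual information $I$. Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\log(1/\mathbb P'(\mathcal E))\le I+\log2$.

### 4.2 Model Quality

**Theorem 4.2.** Let Assumption 1 hold with $p\in\{1,2\}$, and let $G^0$ be (1) computed from exact values. Then

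$$\mathbb E\|G^0-\nabla f(x)\|^2\le L_p^2\Delta^{2p}\Big(4+\frac{2d}{s^p}\Big).$$

*Proof.* Put $r(v)=\frac12(f(x+v)-f(x-v))-\langle\nabla f(x),v\rangle$. This function is odd, $\|\nabla r(v)\|\le L_p\|v\|^p$, and $\nabla^pr$ is $L_p$-Lipschitz. With $V=\Delta q^1$, orthonormality gives

$$\mathbb E\|G^0-\nabla f(x)\|^2=d\,\Delta^{-2}\,\mathbb E\,r(V)^2.$$

Given the support of $V$, the mean of $r(V)$ is zero. Let $a=\Delta/\sqrt s$. Choose $i$ uniformly from the support, and let $V'$ be $V$ with entry $i$ set to zero. Lemma 4.1(a) and Taylor's theorem give

$$\mathbb E\,r(V)^2\le s\,\mathbb E\Big(\frac{r(V'+ae^i)-r(V'-ae^i)}2\Big)^2\le2\Delta^2\,\mathbb E\,\partial_ir(V')^2+2sL_p^2a^{2p+2}.$$

Given $V'$, the index $i$ is uniform over $d-s+1\ge d/2$ values. Hence $\mathbb E\,\partial_ir(V')^2\le2L_p^2\Delta^{2p}/d$, and the result follows. ∎

### 4.3 Convergence

**Theorem 4.3.** Let Assumptions 1–3 hold. For each $p\ge1$ and $1\le s\le d$, a shift invariant method with geometry $\mathcal G_s$ succeeds with at most $CL_1D\epsilon^{-2}$ centers and work at most

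$$C\Big(d^2+\frac{d^{2+1/p}}s\Big)JN+CdL_1D\epsilon^{-2}.$$

*Proof.* We analyze Algorithm 1, following Cutkosky and Mehta (2020), and defer $p\ge3$ to Appendix B. We have $\alpha=1$ for $p=1$, and $\alpha\le1$ otherwise by Assumption 3. The error $E_k=\bar G_k-\nabla f(X_k)$ obeys

$$E_k=(1-\alpha)E_{k-1}+\alpha(G_k-\nabla f(C_k))+E_k',$$

where $E'_k=(1-\alpha)\nabla f(X_{k-1})+\alpha\nabla f(C_k)-\nabla f(X_k)$. For $p=1$, $E_k'=0$. For $p=2$, the identity $X_k=(1-\alpha)X_{k-1}+\alpha C_k$ cancels the linear Taylor terms, so $\|E_k'\|\le L_2\eta^2/(2\alpha)=\alpha\epsilon_0/2$.

Unroll the recursion. The terms $E'_j$ contribute at most $\epsilon_0/2$. The exact-value stencil errors have weights summing to one, so by Theorem 4.2 they contribute at most $\epsilon_0$ in expectation. The sampling errors are martingale differences with second moments at most $d\sigma^2/(2N_j\Delta^2)$. The second moment $v_k$ of their contribution therefore satisfies $v_0\le\epsilon_0^2$ and $v_k\le(1-\alpha)^2v_{k-1}+\alpha\epsilon_0^2\le\epsilon_0^2$. Thus $\mathbb E\|E_k\|\le\frac52\epsilon_0$.

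The Lipschitz gradient gives

$$f(X_{k+1})\le f(X_k)-\eta\|\nabla f(X_k)\|+2\eta\|E_k\|+L_1\eta^2/2.$$

Summing, the returned point has expected gradient norm at most $D/(K\eta)+\frac{11}2\epsilon_0<\epsilon/3$. Markov's inequality proves success.

The work is at most $2dK+2d\nu(1+\alpha K)$. By (2), $1+\alpha K\le CJ$ and $2d\nu\le Cd^2(1+d^{1/p}/s)N$. ∎

### 4.4 Hard Problems

The hard function hides a chain of $T$ directions in one block of variables. Each link stays invisible until the method presents a *key* in a second block. A slope points toward the current key, but the slope is distorted so that one stencil reveals little about it. Keeping the keys in a ball of constant radius prevents a method from presenting a poorly known key by scaling it up.

Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Fix an odd $C^\infty$ function $\psi$ with $0\le\psi'\le1$, $\psi(t)=t$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Write $\psi_h(t)=h\psi(t/h)$, so that $|\psi_h(t)|\le\min\{|t|,2h\}$.

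Let $n=\lfloor d/2\rfloor$ and $x=(x',z)\in\mathbb R^n\times\mathbb R^n$, ignoring a leftover variable. Let $1\le T\le J$. With the absolute constant $C_1\ge1$ of (4) below, set

$$R=12(C_1+1),\qquad H=24C_1(T/\sqrt n)^{1/p},\qquad\chi(z)=1-\theta(\|z\|^2/R^2-1).$$

Assumption 4 gives $H^{-2}\ge C\log(dN)$, and in particular $H\le1$.

A *mask* is a smooth 1-Lipschitz map $P:\mathbb R^n\to\mathbb R^n$ with $P(0)=0$. A key $u\in\mathbb R^n$ is *regular* for $P$ if $\frac34\le\|u\|\le\frac54$ and the function $\tau(z)=\langle u,P(z)\rangle$ satisfies

$$\|\nabla\tau(z)-u\|\le\frac1{4R}\ \text{ for }\|z\|\le R,\qquad\|\nabla^j\tau\|\le1\ \text{ everywhere for }2\le j\le p+1.$$

Given keys $u_1,\dots,u_T$ and directions $w_1,\dots,w_T\in\{\pm n^{-1/2}\}^n$, put $y_0=3$ and

$$\begin{aligned}
y_k&=\langle w_k,\psi_H(x')\rangle,& t_k&=\chi(z)\langle u_k,P(z)\rangle,\\
A_k&=\theta(y_{k-1}-2),& Z_k&=\theta\big(4\chi(z)\langle u_k,z\rangle-1\big),\\
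B_k&=6+\psi_3(y_k),& \Lambda_k&=B_k(1-Z_k)+2-\psi(t_k),\\
\Gamma_k&=1-\theta\Big(\sum_{l\ge k}\theta(y_l-1)^2\Big).
\end{aligned}$$

The *uncut variant* omits the factor $\chi$ from $t_k$ only. Define

$$\Phi(y,z)=\sum_{k=1}^TA_k\,(\Gamma_k\Lambda_k-4-B_k),\qquad g(x)=\Phi(y(x'),z)+\frac{\|x\|^2}{24}. \tag{3}$$

**Lemma 4.4.** Suppose that all keys are regular and that $|\langle w_k,w_l\rangle|\le1/(8C_1T)$ for $k\ne l$. In either variant:

(a) $g(0)-\inf g\le16T$;

(b) $\|\nabla^jg\|\le C_2$ for $2\le j\le p+1$, where $C_2\ge1$ depends only on $p$;

(c) $\|\nabla g(x)\|\ge1/30$ whenever $y_T<3$.

*Proof.* We have $0\le B_k\le12$ and $0\le\Lambda_k\le4+B_k$. Each parenthesis in (3) thus lies in $[-16,0]$, which proves (a).

*Part (b).* If $A_k>0$, then $y_{k-1}>2$, so $\Gamma_j=0$ for all $j<k$. Hence at most one product $A_k\Gamma_k$ is nonzero at any point. The other products vanish there together with all their derivatives.

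The derivatives of $\Gamma_k$ are bounded independently of $T$. Indeed, $\Gamma_k$ composes a coordinatewise map having bounded derivatives with $v\mapsto1-\theta(\|v\|^2)$, which vanishes outside the unit ball. The remaining sum $\sum A_k(4+B_k)$ couples only neighboring coordinates. Using regularity of the keys, we obtain

$$\|\nabla_y\Phi\|_\infty\le C_1,\qquad\|\nabla_z\Phi\|\le C_1,\qquad\|\nabla^j\Phi\|\le C\quad(2\le j\le p+1). \tag{4}$$

The constant $C_1$ does not depend on $R$. This is because $\|\nabla\chi\|\le C/R$, while the inner products multiplying $\chi$ are at most $2R$ on its support.

Let $\mathsf W$ have columns $w_k$. Near orthogonality gives $\|\mathsf W\|\le2$. Along a unit direction, the first derivative of $y$ therefore has norm at most 2. For $2\le j\le p+1$, the $j$-th derivative of $y$ has $\ell_1$ norm at most $CTn^{-1/2}H^{1-j}\le C$. The chain rule and (4) give (b).

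*Part (c).* If $\|z\|>R$, then $\|\nabla_zg\|\ge R/12-C_1=1$. So assume $\|z\|\le R$. Let $k$ be the first index with $y_k<3$, so that $A_k=1$.

Suppose first that $\Gamma_k>1/2$ and $Z_k<1$. Then $\langle u_k,z\rangle<1/2$. Regularity gives $|t_k-\langle u_k,z\rangle|\le1/4$ and $\langle u_k,\nabla t_k\rangle\ge3/8$. Since $\langle u_k,\nabla Z_k\rangle\ge0$,

$$\langle u_k,\nabla_zg\rangle\le\tfrac1{12}\langle u_k,z\rangle-\tfrac3{16}\psi'(t_k).$$

Either $\langle u_k,z\rangle\le-1/2$, or $|t_k|\le1$ and $\psi'(t_k)=1$. In both cases the right side is at most $-1/24$. Hence $\|\nabla g\|\ge1/30$.

Otherwise $\Gamma_k(1-Z_k)\le1/2$. In (3), the factor $A_{k+1}$ is nondecreasing in $y_k$ and multiplies a nonpositive quantity. Each $\Gamma_j$ is nonincreasing in $y_k$ and multiplies a nonnegative one. Therefore $\partial_{y_k}\Phi\le-\psi_3'(y_k)/2$. Treating $y_k<-3$ and $-3\le y_k<3$ separately gives

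$$y_k/12+\partial_{y_k}\Phi\le-1/4.$$

Put $v=\psi_H(x')/12+\mathsf W\nabla_y\Phi$. By near orthogonality, $\langle w_k,v\rangle\le-1/8$. Also $\|\mathsf W\nabla_y\Phi\|_\infty\le C_1T/\sqrt n\le H/24$.

If $|x'_i|\le H$, then $v_i=\partial_{x'_i}g$. If $|x'_i|>H$, then $|\partial_{x_i'}g|\ge|x'_i|/24$ and $|v_i|\le|x_i'|/8$. Thus $\|\nabla g\|\ge\|v\|/3\ge1/24$. ∎

**Scaling.** Set $\lambda=(31C_2)^{1/p}\Delta_\epsilon$ and

$$f(x)=31\epsilon\lambda\,g(x/\lambda),\qquad T=\lfloor D/(496\,\epsilon\lambda)\rfloor.$$

Under Assumption 3 and the hypotheses of Lemma 4.4, $f$ satisfies Assumption 1. It has no $\epsilon$-stationary point with $y_T<3$. Geometries are invariant under scaling, so from now on we work with $g$ and Gaussian noise of standard deviation $\varsigma=\sigma/(31\epsilon\lambda)$. We have $cJ\le T\le J$ and $cN\le\varsigma^2\le N$.

**The random problem.** Put $\delta=1/(256R^2)$. Choose $M$ so that a standard normal variable lies in $[-M,M]$ with probability at least $e^{-\delta^2/16}$. Draw all $w_k$ and $u_k$ independently. Each $w_k$ is uniform, and each $\sqrt n\,u_k$ is standard normal conditioned on $[-M,M]^n$.

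Conditioning increases probabilities by at most $e^{\delta^2n/16}$. By Lemma 4.1(c), all key norms therefore lie in $[\frac34,\frac54]$, except with probability $2Te^{-\delta^2n/16}$.

Call a mask *admissible* if all $T$ keys are regular with probability at least $0.99$. The identity map is admissible. A mask has *spread* at most $\omega$ for $\mathcal G$ if $\|P(z)-P(\tilde z)\|\le\omega$ whenever $\|z\|,\|\tilde z\|\le\sqrt2R$ and $z,\tilde z$ are the second blocks of two points in one translate of $\mathcal G$.

**Lemma 4.5.** Let $h=C_3n^{-1/(2p)}$, with $C_3$ a large constant. The mask $P=\psi_h$ is admissible, and its spread for $\mathcal G_s$ is at most $\sqrt{32s}\,h$.

*Proof.* If $\|z\|\le R$, at most $R^2/h^2$ entries of $z$ exceed $h$ in magnitude. Since $\|u\|_\infty\le M/\sqrt n$,

$$\|\nabla\tau(z)-u\|\le MR/(h\sqrt n)\le MR/C_3.$$

For $2\le j\le p+1$ we have $\|\nabla^j\tau\|\le CMn^{-1/2}h^{1-j}\le CM/C_3$ everywhere. This proves admissibility. Two points in a translate of $\mathcal G_s$ differ in at most $2s$ entries, and each entry changes $\psi_h$ by at most $4h$. ∎

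### 4.5 Complexity

Assumptions 3 and 4 hold throughout this subsection. Let $g_k$ be obtained from (3) by replacing $y_k,\dots,y_T$ and $Z_k$ with zero. Inspection of (3) shows two facts:

- $g=g_k$ at each point where $Z_k=0$ and $y_l\le1$ for all $l\ge k$.
- $g_k=g_k^0-A_k\psi(t_k)$, where $g_k^0$ and $A_k$ depend only on the pairs $(u_j,w_j)$ with $j<k$.

Define the *staged run* of a method as follows. Start in stage $k=1$. When a call is issued, advance $k$ for as long as $Z_k>0$ at the called point or at its center. Then answer using $g_k$ in place of $g$. Stop if stage $T$ ends. The returned point is treated as a last call, with itself as center.

An *allowance* is a limit on the resources spent on the calls answered in one stage. A stage is *short* if it ends within its allowance.

**Lemma 4.6.** Fix an admissible mask, an allowance, and a method making at most $d^4N$ calls. Suppose that at most $T/2$ stages can exceed the allowance, and that each stage is short with probability at most $1/100$. Then on some problem satisfying Assumptions 1 and 2, the method fails with probability at least $0.9$. This also holds if the exact value at the center is subtracted from each response.

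*Proof.* If all stages end, at least $T/2$ are short. By Markov's inequality this has probability at most $1/50$.

The staged run does not use $w_l$ until stage $l$ has ended. Since $\|\psi_H\|_\infty\le2H$, Lemma 4.1(b) applies to each point or center handled in a stage $k\le l$. It gives $y_l\le1$ there, except with probability $e^{-1/(8H^2)}$. A union bound over $2(d^4N+1)T$ events costs at most $1/100$. Outside these events, a staged run that does not finish stage $T$ coincides with the true run, and it returns a point with $y_T\le1$.

Near orthogonality fails with probability at most $2T^2e^{-cn/T^2}\le1/100$. Regularity fails with probability at most $1/100$. So with probability at least $0.9$, Lemma 4.4 applies and the method fails. Averaging yields one such problem. ∎

To bound the probability that stage $k$ is short, condition on the seed, the run before that stage, and $(u_j,w_j)_{j<k}$. The key $u_k$ retains its original law.

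**Lemma 4.7.** Let $u$ have the law of a key. An observer adaptively picks vectors $a_1,\dots,a_r$ and sees $\langle u,a_t\rangle+\varsigma\xi_t$, with independent standard normal $\xi_t$. Suppose that

$$\mathsf V=\mathsf I+\frac1{n\varsigma^2}\sum_ta_ta_t^{\mathsf T}$$

always satisfies $\log\det\mathsf V\le\delta n$. The observer then names at most $e^{\delta n}$ vectors of norm at most $\sqrt2R$. The probability that some named $v$ has $|\langle u,v\rangle|>1/4$ is at most $6e^{-\delta^2n/16}$.

*Proof.* First let $\zeta=\sqrt n\,u$ be standard normal, without conditioning. Its posterior is normal with some mean $\hat\zeta$ and covariance $\mathsf V^{-1}$. The joint law of $\zeta$ and the transcript has the following density with respect to the product of its marginals:

$$\sqrt{\det\mathsf V}\,\exp\Big(\tfrac12\|\zeta\|^2-\tfrac12(\zeta-\hat\zeta)^{\mathsf T}\mathsf V(\zeta-\hat\zeta)\Big).$$

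Both quadratic forms have law $\chi^2_n$. By Lemma 4.1(c), the density is at most $e^{2\delta n}$, except with probability $4e^{-\delta^2n/8}$.

Under the product law, each named vector passes the threshold with probability at most $2e^{-n/(64R^2)}=2e^{-4\delta n}$. The probability in question is therefore at most $4e^{-\delta^2n/8}+2e^{-\delta n}$. Conditioning $\zeta$ on $[-M,M]^n$ multiplies it by at most $e^{\delta^2n/16}$. ∎

**Proposition 4.8.**

(a) $W_\epsilon(\mathcal G,K)\ge cd^2JN$ for every $\mathcal G$ and $K$.

(b) Suppose an admissible mask has spread at most $\omega$ for $\mathcal G$, where $\omega^2\ge1/n$. If $K\le cdJ/\log d$, then $W_\epsilon(\mathcal G,K)\ge cd^2JN/\omega^2$.

*Proof.* For (b), allow each stage $W_0=\delta n^2\varsigma^2/(2\omega^2)$ calls and $K_0=\delta n/(6\log n)$ centers. Consider a method with at most $TW_0/4$ calls and $K\le TK_0/8$ centers. The numbers of centers used in the stages sum to at most $K+T\le TK_0/4$. So at most $T/2$ stages exceed the allowance.

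Fix a stage $k$. Run an auxiliary experiment that answers with $g_k^0-A_kt_k$, until the method stops or issues a call that would exceed the allowance. After subtracting $g_k^0$, the responses are linear measurements of $u_k$ with

$$a_t=-A_k\chi(z_t)P(z_t),\qquad\|a_t\|\le\sqrt2R.$$

For each center, choose one called point with $\|z_t\|\le\sqrt2R$, if there is one. The corresponding vectors $P(z_t)$ span a subspace of dimension at most $K_0$. Every $a_t$ lies within $\omega$ of this subspace. Lemma 4.1(d) gives

$$\log\det\mathsf V\le K_0\log\Big(1+\frac{2R^2W_0}{n\varsigma^2}\Big)+\frac{W_0\omega^2}{n\varsigma^2}\le3K_0\log n+\frac{\delta n}2=\delta n.$$

Name the vectors $\chi(z)z$ and $\chi(z)P(z)$ for all issued points and their centers, including the last unanswered call. There are at most $4(W_0+1)\le e^{\delta n}$ of them.

If none passes the threshold of Lemma 4.7, then $Z_k=0$ and $\psi(t_k)=t_k$ at all these points. The experiment then coincides with the stage, and the stage is not short. Lemmas 4.7 and 4.6 show that the method does not succeed. Since $TW_0\ge cd^2JN/\omega^2$, this proves (b).

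For (a), use the identity mask and allow $W_0=\delta n^2\varsigma^2/(2R^2)$ calls, with no limit on centers. Then $\log\det\mathsf V\le\operatorname{tr}(\mathsf V-\mathsf I)\le\delta n$, and the same argument applies. ∎

We can now state the main result.

**Theorem 4.9.** Let $p\ge1$ and $1\le s\le d$, and let Assumptions 3 and 4 hold. If $CL_1D\epsilon^{-2}\le K\le cdJ/\log d$, then

$$W_\epsilon(\mathcal G_s,K)=\Theta\Big(\Big(d^2+\frac{d^{2+1/p}}s\Big)\frac{\sigma^2DL_p^{3/p}}{\epsilon^{3(p+1)/p}}\Big),$$

with constants depending only on $p$.

*Proof.* The lower bound combines both parts of Proposition 4.8 with Lemma 4.5. The upper bound is Theorem 4.3, whose second term is at most $dK\le d^2JN$. ∎

**Remark 1.** For fixed problem constants and small $\epsilon$, Assumption 4 makes the range of $K$ nonempty. For $p=1$ its upper end is sharp up to $\log d$. With $CdJ$ centers, each design point of the dense version of Algorithm 1 can be its own center, and the work drops to $\mathcal O(d^2JN)$.

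**Remark 2.** The problem class is rotation invariant, so the bound for $s=1$ holds in every fixed orthonormal basis, however dense. Adding the points $x+\Delta e^i+\Delta e^j$ needed for a full quadratic model gives $s=2$, which leaves the order unchanged.

The next theorem has no limit on iterations. It also charges separately for calls off the stencil, such as candidate evaluations.

**Theorem 4.10.** Let Assumptions 3 and 4 hold, and let $1\le s\le(d/J^2)^{1/p}$. Suppose a shift invariant method makes at most $W$ calls with displacement from the center in $\mathcal G_s$, and at most $W'$ calls with arbitrary displacement. If it succeeds, then

$$sW+dW'\ge c\,d^{2+1/p}JN.$$

*Proof.* Use the uncut variant with $P=\psi_h$. By shift invariance, we may subtract the exact value at the center from each response. Give the two kinds of calls weights $s$ and $d$. Allow each stage total weight $W_0=c_1n^2\varsigma^2/h^2$, with $c_1$ small. Suppose that $sW+dW'\le TW_0/2$. By Lemma 4.6, it suffices to show that each stage is short with probability at most $1/100$.

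Fix a stage $k$ and write $u=u_k$. Answer with $g_k$ until the method stops or would exceed the allowance, and let $\mathcal Y$ be the transcript. Consider the derivative of a response's mean in the entry $u^i$. Up to sign, it is the change in

$$A_k\,\psi'(t_k)\,\psi_h(z_i)$$

between the center and the called point. This is at most $4h$ in magnitude.

A displacement in $\mathcal G_s$ changes $y_{k-1}$ by at most $4sH/\sqrt n$ and $t_k$ by at most $4Msh/\sqrt n$. If it leaves $z_i$ unchanged, the derivative is therefore at most $Chs(H+h)/\sqrt n$. These bounds are uniform over the support of $u$. Since $s(H+h)^2\le C$, their squares sum over $i$ to at most $Ch^2s$. For an arbitrary displacement, the sum is at most $16h^2d$.

Let $u^{(i)}$ be $u$ with entry $i$ resampled, and let $\mathbb P_u$ be the law of $\mathcal Y$ given $u$. Independence of the entries, convexity of relative entropy, and the chain rule for Gaussian responses give

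$$I(u;\mathcal Y)\le\sum_iI(u^i;\mathcal Y\mid u^{-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_{u^{(i)}})\le\frac{4M^2}{n}\cdot\frac{Ch^2W_0}{2\varsigma^2}\le Cc_1n.$$

A short stage requires $\langle u,\chi(z)z\rangle>1/4$ at one of at most $2(W_0+1)$ points determined by $\mathcal Y$. If $u$ were independent of $\mathcal Y$, this would have probability at most $e^{-cn}$, by Lemma 4.1(b) and Assumption 4. For small $c_1$, Lemma 4.1(e) bounds the true probability by $1/100$. ∎

**Remark 3.** Theorem 4.10 with $s=1$ covers the Kiefer–Wolfowitz method under any step size or momentum rule. It also covers ASTRO-DF with coordinate direct search when the incumbent is estimated afresh in each iteration. If candidates receive an $\mathcal O(1/d)$ share of the calls, as they do with comparable sample sizes, that method needs $\Omega(d^{5/2}\epsilon^{-9/2})$ work for $p=2$. No tuning of its radii, model steps or direct search avoids this.

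Finally, a larger fixed design does not recover the optimal work.

**Theorem 4.11.** Let $p\in\{1,2\}$, let Assumptions 3 and 4 hold, and let $\mathcal G$ be any union of $m$ lines through the origin. If $K\le cdJ/\log d$, then

$$W_\epsilon(\mathcal G,K)\ge c\,\frac{d^{2+1/(2p+2)}}{\log(md)}\,JN.$$

*Proof.* Let $\ell$ and $\beta$ be as in Lemma A.1. If $\ell>\beta$, use Proposition 4.8(a). Otherwise combine Lemma A.1 with Proposition 4.8(b). ∎

For Lipschitz Hessians, such a method therefore needs a supply of $\exp(\Omega(d^{1/6}))$ directions to have optimal work. Algorithm 1 with $s\asymp\sqrt d$ draws from a supply of $\exp(\mathcal O(\sqrt d\log d))$.

## 5 Conclusion and Future Work

For Lipschitz Hessians in high dimension, the three questions of Ha and Shashaani have the following answers, within the classes of methods above. The best work attainable on the coordinate stencil is of order $d^{5/2}\epsilon^{-9/2}$. A running average of past model gradients attains it, and no further reuse improves the order. Varying the geometry saves a factor of order $\sqrt d$, and the whole saving is available with stencils of the same size that perturb $\sqrt d$ variables at a time.

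Several questions remain. We do not know whether the exponent in Theorem 4.11 is sharp, or whether every polynomial-size design is as costly as the coordinate stencil. The lower bounds are worst-case bounds under Assumption 4, and they do not describe $\epsilon\to0$ in a fixed dimension. Algorithm 1 needs the problem constants. The effect of geometry under common random numbers is also not covered.

## Appendix A. A Mask for Arbitrary Fixed Directions

The mask is a smoothed projection onto the vectors that are nearly orthogonal to every design direction.

**Lemma A.1.** Let $p\le2$ and let $\mathcal G$ be a union of $m$ lines. Put $\ell=\log(4m^2d)$ and $\beta=c_0n^{1/(2p+2)}$, with $c_0$ a small constant. If $\ell\le\beta$, some admissible mask has spread at most $\omega$ for $\mathcal G$, where $\omega^2=C\ell/\beta$.

*Proof.* Project the lines onto the second block. Choose a nonempty symmetric set $\mathcal V$ of at most $4m^2$ unit vectors that contains an orthonormal basis for the span of each pair of projections. Write $|a|_*=\max_{v\in\mathcal V}\langle v,a\rangle\le\|a\|$, and define

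$$\phi(a)=\frac1\ell\log\sum_{v\in\mathcal V}e^{\beta\langle v,a\rangle},\qquad P(z)=\arg\min_a\Big\{\phi(a)+\tfrac12\|a-z\|^2\Big\}.$$

Then $P+\nabla\phi(P)=z$, the map $P$ is smooth, and $P(0)=0$ by symmetry. Monotonicity of $\nabla\phi$ gives

$$\|P(z)-P(\tilde z)\|^2\le\langle z-\tilde z,P(z)-P(\tilde z)\rangle, \tag{5}$$

so $P$ is a mask.

*Spread.* For $\|z\|\le\sqrt2R$,

$$(\beta/\ell)|P(z)|_*\le\phi(P(z))\le\phi(0)+\tfrac12\|z\|^2\le1+R^2.$$

Take $z,\tilde z$ as in the definition of spread. Their difference is a combination of at most two vectors of $\mathcal V$, with absolute coefficients summing to at most $4R$. So the right side of (5) is at most $8R(1+R^2)\ell/\beta$.

*Regularity.* By Lemma 4.1(b), all keys satisfy $|u|_*\le2M\sqrt{\ell/n}$, except with probability $1/d$. Fix such a key. Let $\mathsf B=\nabla^2\phi(P(z))$, $\mathsf A=\mathsf I+\mathsf B$, and $\|a\|_{\mathsf A}^2=a^{\mathsf T}\mathsf Aa$.

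The quantity $\nabla^j\phi[a_1,\dots,a_j]$ equals $\beta^j/\ell$ times the joint cumulant of the variables $\langle v,a_i\rangle$, with $v$ drawn from the softmax distribution on $\mathcal V$. Expand this cumulant in centered moments. Bound the first two variables in $L^2$ and the others in $L^\infty$. For $j=3,4$ this gives a self-concordance estimate of the type used by Bach (2010):

$$|\nabla^j\phi[a_1,\dots,a_j]|\le C\beta^{j-2}\|a_1\|_{\mathsf A}\|a_2\|_{\mathsf A}\prod_{i\ge3}|a_i|_*. \tag{6}$$

The gradient of $\tau=\langle u,P\rangle$ is $\tilde u=\mathsf A^{-1}u$, and

$$\|\tilde u-u\|^2=\|\mathsf A^{-1}\mathsf Bu\|^2\le u^{\mathsf T}\mathsf Bu\le\beta^2|u|_*^2/\ell\le4M^2\beta^2/n.$$

Hence $\|\tilde u-u\|\le1/(4R)$ and $|\tilde u|_*\le4M\beta/\sqrt n$.

Differentiate $P+\nabla\phi(P)=z$ along a unit direction $b$:

$$\mathsf AP'=b,\qquad\mathsf AP''=-\nabla^3\phi[P',P',\cdot],\qquad\mathsf AP'''=-\nabla^4\phi[P',P',P',\cdot]-3\nabla^3\phi[P',P'',\cdot].$$

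The first equation gives $\|P'\|_{\mathsf A}\le1$. Pairing the second with $P''$ and using (6) gives $\|P''\|_{\mathsf A}\le C\beta$. Pairing the second and third with $\tilde u$ then gives

$$\|\nabla^j\tau\|\le C\beta^{j-1}|\tilde u|_*\le C\beta^j/\sqrt n\qquad(j=2,3).$$

For $j\le p+1$ and small $c_0$, this is at most one. ∎

## Appendix B. The Upper Bound for $p\ge3$

We complete the proof of Theorem 4.3 by modifying the model and the reuse step. The parameters remain those of (2), now with $\epsilon_0=c\epsilon$.

**Model.** Choose $c_1,\dots,c_p$ with $\sum_lc_l=1$ and $\sum_lc_ll^{2i}=0$ for $1\le i<p$. Then

$$\sum_{l=1}^pc_l\frac{\varphi(l)-\varphi(-l)}{2l}=\varphi'(0) \tag{7}$$

for every polynomial $\varphi$ of degree at most $p$. Let $Y(v)$ be the left side of (7), computed from one call at each point $x\pm lv$. Its mean is $\langle\nabla f(x),v\rangle+r(v)$. By Taylor's theorem, $|r(v)|\le CL_p\|v\|^{p+1}$, $\|\nabla r(v)\|\le CL_p\|v\|^p$, and $\nabla^pr$ is $CL_p$-Lipschitz.

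Draw a random sparse stencil and independent uniform levels $\rho_1,\dots,\rho_d\in\{1,\dots,p\}$. For $j=1,\dots,p$, let $\rho_{ij}\in\{1,\dots,p\}$ be congruent to $\rho_i+j$ modulo $p$. Put $\mathsf R_j=\operatorname{diag}(\rho_{ij})$ and $\mathsf D_j=\operatorname{diag}(c_{\rho_{ij}})$, and set

$$G=\frac1\Delta\sum_{j=1}^p\mathsf D_j\mathsf R_j^{-1}\sum_{l=1}^dq^l\,Y(\Delta\mathsf R_jq^l).$$

This uses $2p^2d$ calls in $x+\mathcal G_s$. Since $\sum_j\mathsf D_j=\mathsf I$, the linear part of $Y$ contributes exactly $\nabla f(x)$. Orthonormality and $L_p\Delta^{p+1}\le\epsilon\Delta_\epsilon\le\sigma$ give

$$\mathbb E\|G-\nabla f(x)\|^2\le Cd\sigma^2/\Delta^2.$$

For the bias, let $a=\Delta/\sqrt s$. Let $V$ have a uniform support of size $s-1$, with independent nonzero entries uniform on $\{\pm a,\dots,\pm pa\}$. A column has entry $i$ nonzero with probability $s/d$. Averaging over the sign and level of that entry shows that entry $i$ of the bias is

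$$\mathbb E\Big[\sum_lc_l\frac{r(V+lae^i)-r(V-lae^i)}{2la}\,\Big|\,V_i=0\Big]=\mathbb E[\partial_ir(V)\mid V_i=0]+\mathcal O(L_pa^p),$$

by (7) and Taylor's theorem. Since $\mathbb P\{V_i=0\}\ge1/2$, the squares of these conditional means sum to at most $2\,\mathbb E\|\nabla r(V)\|^2$. The bias thus has norm at most $CL_p\Delta^p(1+\sqrt d\,s^{-p/2})\le C\epsilon_0$.

In iteration $k$, average $N_k$ independent copies of $G$ at each center. The average has bias at most $C\epsilon_0$. Its variance is at most $C\epsilon_0^2$ for $k=0$ and $C\epsilon_0^2/\alpha$ for $k\ge1$.

**Reuse.** We use several extrapolated centers, following the idea of He (2024). For $k\ge1$ put

$$\varphi(t)=\nabla f\big(X_k+t(X_k-X_{k-1})/\alpha\big).$$

Its derivative of order $p-1$ is Lipschitz with constant $L_p(\eta/\alpha)^p=\epsilon_0$. Let $\pi_0,\dots,\pi_{p-1}$ be the Lagrange polynomials for the nodes $0,\dots,p-1$. Set $\alpha_j=\pi_j(0)-(1-\alpha)\pi_j(-\alpha)$, so that $\sum|\alpha_j|\le C\alpha$.

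The interpolation error at $-\alpha$ is at most $\epsilon_0\prod_{j<p}(j+\alpha)/p!\le\alpha\epsilon_0$. Since $\varphi(-\alpha)=\nabla f(X_{k-1})$,

$$\Big\|(1-\alpha)\nabla f(X_{k-1})+\sum_j\alpha_j\varphi(j)-\nabla f(X_k)\Big\|\le\alpha\epsilon_0.$$

Estimate each $\varphi(j)$ by the averaged model gradient $G_{k,j}$, and set $\bar G_k=(1-\alpha)\bar G_{k-1}+\sum_j\alpha_jG_{k,j}$. Unrolling the error recursion as in Theorem 4.3 gives $\mathbb E\|E_k\|\le C\epsilon_0$. The rest of that proof applies once $\epsilon_0/\epsilon$ is a small enough constant. The numbers of centers and calls grow by factors depending only on $p$. ∎
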